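# A Primal-Dual Algorithm That Pays for a Low-Rank Metric Only Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-Newton methods for non-smooth problems evaluate a proximal mapping in a metric of type "identity ± rank $r$" at every iteration. We show that one such evaluation can require order $r$ Euclidean proximal mappings, but that this price need be paid only once. For convex–concave saddle point problems, the convergence guarantee of $N$ iterations in such a metric is attained with $O(N+r\log^2(2\kappa))$ Euclidean primal–dual steps, where $\kappa$ is the condition number of the metric. The algorithm is deterministic, has limited memory, and discovers the dominant directions of the problem by itself. For bilinear problems, its number of proximal calls is optimal for every coupling operator, up to one logarithm. We also determine, up to logarithms, how many Euclidean proximal calls are needed to evaluate a proximal mapping in an arbitrary given metric.

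## 1 Introduction

The step size of a first order method is limited by the largest curvature of the problem, even if that curvature occurs in only a few directions. A low-rank correction of the metric removes this limitation. For smooth problems the correction costs some linear algebra. For non-smooth problems it also changes the proximal mapping, which is usually available only in the Euclidean metric.

The proximal calculus of [2, 3] reduces a proximal mapping in a metric "identity ± rank $r$" to an equation in $r$ unknowns. Wang, Fadili and Ochs [1] build a primal–dual method with line search on this calculus, aiming for second order progress at first order cost. However, each evaluation of the equation calls the Euclidean proximal mapping, and a new equation arises at every iteration. When that mapping is expensive, as for a semidefinite constraint, the calls may consume everything the metric has gained.

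We ask whether the gain survives when all these calls are counted. It does, provided that the $r$ unknowns are located together with the saddle point. Our contributions are the following.

1. We give a primal–dual algorithm with memory $m$ that uses only Euclidean proximal mappings. It reaches gap $\varepsilon$ in
$$O\Big(m+\frac{\sigma_{r+1}(K)R^2}{\varepsilon}+R\sqrt{\frac{m\,\sigma_{r+1}(H)}{\varepsilon}}\Big)$$
steps, whenever $m$ exceeds $r$ by a squared logarithm. Here $K$ is the coupling operator, $H$ is an unknown bound on the Hessian of the smooth term, $\sigma_i$ denotes singular values, and $R$ bounds the distance to a solution (Theorem 4.2). Consequently, the price of a low-rank metric is additive (Corollary 4.3).
2. Without a smooth term, we prove a lower bound for every $K$ that matches up to one logarithm. It holds even if $K$ is known and all linear algebra is free (Theorem 4.5).
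3. We determine the cost of the proximal calculus for every metric. Up to logarithms, it is the number of outlying eigenvalues *plus* the square root of the condition number of the others (Theorem 6.1).

### 1.1 Related Work

**Proximal calculus.** The methods of [1–3], and recent ones such as [4, 5], solve a variable metric subproblem in each iteration. We know of no earlier bound that amortizes these subproblems, or of a lower bound for each given metric.

**Rates that depend on the spectrum.** For unconstrained quadratics, large outlying eigenvalues have an additive cost [6, 7]. Quasi-Newton methods improve on accelerated gradient descent when the Hessian is Lipschitz [8, 9]. The closest result to ours is due to Karmarkar, O'Carroll and Sidford [10, Theorem 1.5]. They solve composite games on unit balls with $O((\|K\|_{S_p}/\varepsilon)^{p/(p+1)})$ matrix–vector products, where $\|\cdot\|_{S_p}$ is the Schatten norm. The learned low-rank part is moved into a composite subproblem whose solution is not counted. We obtain the same bound with proximal calls counted, and extend it to every spectrum. For saddle problems with one small block, the method of [11] runs a block of accelerated gradient steps for each cut.

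**Primal–dual splitting.** In terms of operator norms, the optimal complexity is $O(\|K\|R^2/\varepsilon+R\sqrt{\|H\|/\varepsilon})$ [12, 13]. This is the case $m=1$, $r=0$ of our bound, and our momentum step is of the kind used in [12]. Our affine cuts adapt projective splitting with forward steps [14, 15]. The cut behind Theorem 6.1 is that of projection methods for affine variational inequalities [16]. Such methods can project in a non-Euclidean metric, but their bounds then measure the initial distance in that metric.

**Cutting planes and lower bounds.** Our query points regularize the method of inscribed ellipsoids [17] by a Gaussian relative entropy, a criterion also used in confidence-weighted learning [18]. Weighting cuts after they have been collected follows [19]. Enlarging a subspace after a failed smoothness test is close to [10]. The lower bounds adapt the chain construction for proximal oracles in [20].

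## 2 Problem Setup: Saddle points with Euclidean oracles

Let $X,Y$ be finite-dimensional Euclidean spaces. As in [1], we study
$$\min_{x\in X}\max_{y\in Y}\ \langle Kx,y\rangle+g(x)+h(x)-f^*(y),\tag{1}$$
where $g,f^*$ are proper, lower semi-continuous and convex, $h$ is convex and differentiable, and $K$ is linear. For $z=(x,y)\in Z:=X\times Y$, put
$$\varphi(z)=g(x)+f^*(y),\qquad h(z)=h(x),\qquad Sz=(K^*y,-Kx).$$
Then $S^*=-S$, and $\hat z$ is a saddle point if and only if $-S\hat z-\nabla h(\hat z)\in\partial\varphi(\hat z)$. The primal–dual gap of $\bar z$ with respect to $z\in\operatorname{dom}\varphi$ is
$$\mathcal G_z(\bar z)=\varphi(\bar z)+h(\bar z)-\varphi(z)-h(z)+\langle Sz,\bar z\rangle .$$

We assume that for some $H\succeq0$, unknown to the algorithm,
$$D_h(z',z):=h(z')-h(z)-\langle\nabla h(z),z'-z\rangle\le\tfrac12\|z'-z\|_H^2\qquad\forall z,z',\tag{2}$$
where $\|z\|_H^2=\langle Hz,z\rangle$. An $L$-Lipschitz gradient gives (2) with $H=LI$. An $L$-smooth loss composed with a linear map $B$ gives $H=LB^*B$.

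Singular values $\sigma_1\ge\sigma_2\ge\dots$ are padded with zeros. For an operator $B$ and $\alpha>0$, define
$$\Phi_B(\alpha)=\sum_i\log_+\frac{\sigma_i(B)}{\alpha},\qquad \log_+:=\max\{0,\log\}.$$
If $\alpha\ge\sigma_{r+1}(B)$, then $\Phi_B(\alpha)\le r\log_+(\|B\|/\alpha)$.

A *round* consists of one Euclidean proximal call for each of $g$ and $f^*$, two gradients of $h$, and two products with each of $K$ and $K^*$. The notation $O(\cdot)$ hides only absolute constants.

## 3 Our Primal-Dual Algorithm with Euclidean Proximal Steps

The algorithm takes a crude curvature bound $\Lambda>0$, which enters the complexity only through a logarithm. It also takes an operator $0\prec Q\preceq I$. The default is $Q=I$; other choices represent the "minus" part of a given metric. We work with pairs $\zeta=(z,w)$, where $w$ estimates $\nabla h(\hat z)$, in the space
$$W=Z\times Z,\qquad \|\zeta\|^2=\|z\|_Q^2+\Lambda^{-2}\|w\|^2 .$$
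Gradients and spectra on $W$ refer to this inner product.

**Trial step.** Given $\theta\in(0,1]$ and a running average $\bar q$, let
$$h_\theta(z)=h(\bar q)+\frac{h(\bar q+\theta(z-\bar q))-h(\bar q)}{\theta}.$$
This convex function satisfies (2) with $\theta H$, and its gradient costs one gradient of $h$. Let $\lambda>0$, and let $\Pi$ be the orthogonal projector onto a subspace $V\subseteq Z$. A trial step at $(z,w)$ computes
$$\begin{aligned}
e&=\Pi(\nabla h_\theta(z)-w),\\
p&=\operatorname{prox}_{\varphi/\lambda}\big(z-\lambda^{-1}(Sz+\nabla h_\theta(z)-e)\big),\\
q&=z+(I-\Pi)(p-z)-e/\Lambda .
\end{aligned}\tag{3}$$
Its secant pair is $s=q-z$, $t=\nabla h_\theta(q)-\nabla h_\theta(z)$. The step is *accepted* if
$$\|(I-\Pi)t\|^2\le\tfrac{\lambda}{4}\langle t,s\rangle .\tag{4}$$
With $a=(\lambda I-S)(z-p)-\nabla h_\theta(z)+e\in\partial\varphi(p)+Sp$, it then returns the affine function
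$$\ell(z',w')=\langle a+w',\,p-z'\rangle+\langle\nabla h_\theta(q)-w',\,q-z'\rangle .\tag{5}$$
A trial step costs one round.

**Centres.** Fix a base point $\zeta\in W$ and a scale $\rho>0$. Write a full-dimensional ellipsoid as $\zeta+\rho(c+G\mathbb B)$, where $\mathbb B$ is the unit ball, and assign to it the value
$$F=\tfrac12\|c\|^2+\tfrac12\big(\|G\|_F^2-\dim W\big)-\log|\det G|\ \ge0 .\tag{6}$$
For a polyhedron $P$ with non-empty interior, let $\Theta(P)$ be the infimum of $F$ over ellipsoids in $P$. A *centre* of $P$ is the centre of any ellipsoid in $P$ with $F\le\Theta(P)+\frac1{100}$.

> **Algorithm 1** (Limited-memory primal–dual method)
>
> **Require:** initial point $z^0$, radius $R$, accuracy $\varepsilon$, memory $m\ge1$, $\Lambda$ and $Q$. Set $J=1$.
>
> **(i)** Start a *run*: $\zeta=(z^0,\nabla h(z^0))$, $\bar p=\bar q=z^0$, $A=0$, $j=1$, $\rho^2=40R^2/(Jm)$.
>
> **(ii)** Set $V=\{0\}$, $P_0=W$, and
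> $$\tau=\frac{3jR^2}{\varepsilon J^2},\qquad\theta=\frac2{j+1},\qquad\lambda=\frac m{480\tau},\qquad\eta=\frac{R^2}{2J\tau}.$$
>
> **(iii)** For $i=1,\dots,m$, take a centre $c_i$ of $P_{i-1}$. Repeat the trial step at $c_i$ until it is accepted, replacing $V$ by $V+\mathbb Rt$ after each rejection. Store $p_i,q_i,\ell_i$ and set $P_i=P_{i-1}\cap\{\ell_i\ge\ell_i(c_i)\}$. If $\dim V$ ever exceeds $m$, double $J$ and go to (i).
>
> **(iv) Line search:** find $\gamma\in\mathbb R^m_+$ with
> $$\psi(\gamma):=\sum_i\gamma_i\big(\eta-\ell_i(\zeta)\big)-\tfrac12\Big\|\sum_i\gamma_i\nabla\ell_i\Big\|^2\ \ge\ \frac{R^2}{J}.\tag{7}$$
> If there is none, double $J$ and go to (i).
>
> **(v)** If $\sum_i\gamma_i\ge\tau$, rescale $\gamma$ to have sum $\tau$, increase $j$ by one, and call the iteration *full*. Otherwise call it *short*.
>
> **(vi)** With $A^+=A+\sum_i\gamma_i$, update
> $$\zeta\leftarrow\zeta+\sum_i\gamma_i\nabla\ell_i,\quad\bar p\leftarrow\frac{A\bar p+\sum_i\gamma_ip_i}{A^+},\quad\bar q\leftarrow\frac{A\bar q+\sum_i\gamma_iq_i}{A^+},\quad A\leftarrow A^+ .$$
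> If $j>J$, return $\bar p$. Otherwise go to (ii).

The vector $e$ in (3) is a low-dimensional shift of the argument of a Euclidean proximal mapping, just as in the calculus of [3]. We never solve for the correct shift. Instead, each function (5) restricts $z$ and $w$ jointly, so the same proximal call serves both the subproblem and the main problem.

**Discussion of computational cost.** The algorithm stores $O(m)$ vectors. Besides the oracle calls, a trial step takes $O(m\dim Z)$ operations and one product with $Q^{-1}$. The centres and the weights in (7) solve convex programs whose size depends only on $m$; see Section 5.

## 4 Convergence Analysis of Algorithm 1

**Assumption 1.** Inequality (2) holds, $4H\preceq\Lambda Q$, and $0<\varepsilon\le\Lambda R^2$. Problem (1) has a saddle point $\hat z$ with $\|\hat z-z^0\|_Q\le R$.

We call thresholds $\alpha,\beta>0$ *admissible* if
$$m\ \ge\ 20\Big(4\Phi_K(\alpha)+3\Phi_H(\beta)\log\big(1+\tfrac\Lambda\alpha\big)+\log\det Q^{-1}\Big).\tag{8}$$

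**Lemma 4.1.** *Let Assumption 1 hold.*

*(i) Every run uses at most $15Jm$ trial steps.*

*(ii) If a run returns $\bar p$, then $\mathcal G_z(\bar p)\le\varepsilon$ whenever $\|z-z^0\|_Q\le R$.*

*(iii) If $\alpha,\beta$ are admissible, $J\ge1440\,\alpha R^2/(\varepsilon m)$ and $J^2\ge31680\,\beta R^2/(\varepsilon m)$, then the run returns.*

See Appendix B.3. Since $J$ doubles from run to run, summing a geometric series gives the main result.

**Theorem 4.2.** *Let Assumption 1 hold and let $\alpha,\beta$ be any admissible thresholds. Algorithm 1, which does not know them, stops after*
$$O\Big(m+\frac{\alpha R^2}{\varepsilon}+R\sqrt{\frac{m\beta}{\varepsilon}}\Big)$$
*rounds. Its output satisfies $\mathcal G_z(\bar p)\le\varepsilon$ whenever $\|z-z^0\|_Q\le R$.*

The bound in the introduction follows with $Q=I$, $\alpha=\max\{\sigma_{r+1}(K),\varepsilon/R^2\}$ and $\beta=\max\{\sigma_{r+1}(H),\varepsilon/R^2\}$. The right side of (8) is then $O\big(r\log^2(2+(\Lambda+\|K\|)R^2/\varepsilon)\big)$.

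Now consider a metric $M\succ0$ on $Z$, with the step sizes absorbed into it, such that
$$H\preceq M,\qquad|\langle Sz,z'\rangle|\le\|z\|_M\|z'\|_M\qquad\forall z,z'.\tag{9}$$
Up to constants, this is the usual step size condition. Under it, $N$ variable metric iterations guarantee a gap of order $\|z^0-\hat z\|_M^2/N$; compare [1].

**Corollary 4.3.** *Let a given $M$ satisfy (9) and have condition number $\kappa$. Suppose all but $r<\dim Z$ of its eigenvalues are equal, and $\|z^0-\hat z\|_M\le D$ for a saddle point $\hat z$. For every $N\ge1$, Algorithm 1 with suitable parameters uses*
$$O\big(N+r\log^2(2\kappa)\big)$$
*rounds and achieves $\mathcal G_z(\bar p)\le D^2/N$ whenever $\|z-z^0\|_M\le D$.*

For bilinear problems, the memory need not be chosen in advance.

**Corollary 4.4.** *Let $h=0$, $Q=I$ and $\|\hat z-z^0\|\le R$. Start with $m=1$, keep $J=1$, and double $m$ at each restart. The accuracy in Theorem 4.2 is reached after*
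$$O\Big(1+\inf_{\alpha>0}\Big\{\Phi_K(\alpha)+\frac{\alpha R^2}{\varepsilon}\Big\}\Big)\tag{10}$$
*rounds. This is $O\big(1+(\|K\|_{S_p}R^2/\varepsilon)^{p/(p+1)}\big)$ for all $p\ge1$ simultaneously.*

Both corollaries are proved in Appendix B.4.

**Theorem 4.5.** *Fix any $K$ and $R>0$, and let $h=0$, $z^0=0$. Consider a deterministic method that knows $K$ and makes at most $k$ Euclidean proximal calls to $g$ and $f^*$, with arbitrary step sizes. There are $g,f^*$ with a saddle point of norm at most $R$ for which its output $\bar z$ satisfies*
$$\sup_{\|z\|\le R}\mathcal G_z(\bar z)\ \ge\ \frac{\sigma_{5(k+1)}(K)\,R^2}{4(k+1)}.$$
*Hence accuracy $\varepsilon$ requires $k+1\ge\frac19\min_{r\ge0}\{r+\sigma_{r+1}(K)R^2/\varepsilon\}$.*

See Appendix B.5. Thus (10) is optimal for every $K$, up to a factor $O(\log(2+\|K\|R^2/\varepsilon))$. If $\sigma_i(K)=i^{-b}$ for a fixed $b>0$, then $\Phi_K(\alpha)\le b\,\alpha^{-1/b}$. In large enough dimension, both bounds then have order $(R^2/\varepsilon)^{1/(1+b)}$.

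## 5 Computing and Representing the Ellipsoids

Let $U$ be the span of the normals of $P_i$, so that $\dim U\le m$. In (6), replace $c$ by its projection onto $U$. Replace $GG^*$ by its compression to $U$, extended by the identity on $U^\perp$. The ellipsoid remains in $P_i$, and $F$ does not increase, by Fischer's determinant inequality.

We may therefore take $G$ symmetric, positive definite and equal to the identity on $U^\perp$. In these $O(m^2)$ variables, $F$ is convex and each inequality of $P_i$ is a second-order cone constraint. Only the fixed accuracy $1/100$ is required.

The following lemmas hold in any Euclidean space $W$, with constants independent of its dimension.

**Lemma 5.1.** *If $P'$ is the intersection of $P$ with a half-space whose boundary contains a centre of $P$, then $\Theta(P')\ge\Theta(P)+\frac1{20}$.*

**Lemma 5.2.** *Let $P_0=W$. For $i=1,\dots,m$, let $c_i$ be a centre of $P_{i-1}$, let $\ell_i$ be affine, and put $P_i=P_{i-1}\cap\{\ell_i\ge\ell_i(c_i)\}$. Suppose that for some $E\succeq0$,*
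$$\ell_i(c_i+\delta)\le\langle E\delta,\delta\rangle\qquad\text{for all }\delta\in W\text{ and all }i.\tag{11}$$
*Then every $\zeta'$ with $\min_i\ell_i(\zeta')\ge\eta>0$ satisfies*
$$\frac{\|\zeta'-\zeta\|^2}{\rho^2}+\Phi_E\Big(\frac\eta{\rho^2}\Big)\ \ge\ \frac m{10}.$$

See Appendices B.1 and B.2. The centres are computed without knowing $E$, and each large eigenvalue of $E$ costs only its logarithm. This is the source of all our additive bounds.

## 6 Proximal Calculus for an Arbitrary Metric

Let $M\succ0$ on $X$ have condition number $\kappa$. We want to evaluate
$$x^*=\operatorname{prox}^M_g(b):=\operatorname*{argmin}_x\ g(x)+\tfrac12\|x-b\|_M^2 .$$
A method receives $M$, $b$, a point $x^0$ and a bound $R\ge\|x^0-x^*\|$. It may call $\operatorname{prox}_{\tau g}$ at any point and with any $\tau>0$. Let $N(M,\delta)$ be the least number of calls with which a deterministic method finds $x^*$ within distance $\delta R$, for every proper lower semi-continuous convex $g$. Define
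$$c(M)=\min_{0<\mu_-\le\mu_+}\Big\{\sqrt{\mu_+/\mu_-}+\#\{i\le\dim X:\ \sigma_i(M)\notin[\mu_-,\mu_+]\}\Big\}.$$

**Theorem 6.1.** *For every $M\succ0$ and $0<\delta\le\frac16$,*
$$\Big\lfloor\frac{c(M)}{14}\Big\rfloor\ \le\ N(M,\delta)\ \le\ O\Big(c(M)\,\log(2\kappa)\,\log\frac\kappa\delta\Big).$$

See Appendix B.6. Running the calculus of [3] inside an accelerated proximal gradient method would multiply the two terms in $c(M)$; the upper bound adds them. The lower bound is a converse to that calculus: a metric is cheap for all $g$ only if it is a low-rank modification of a well-conditioned one.

For example, if $M$ has $r$ eigenvalues equal to $r^2$ and at least $r$ equal to $1$, then $c(M)\ge r$. A single proximal mapping then needs $\Omega(r)$ calls in the worst case.

## 7 Conclusion

The benefit of a low-rank metric in primal–dual splitting survives when every Euclidean proximal call is counted. Its price is additive, and our bounds are tight up to logarithms for every bilinear coupling and for the proximal mapping in every metric.

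We do not know whether the factor $\sqrt m$ in the accelerated term of Theorem 4.2 is necessary, and our lower bounds cover only deterministic methods. The results concern oracle calls. The constants are large, and we make no claim about practical running time.

## A Preliminaries

**Secant inequalities.** Let $h$ be convex and satisfy (2). Put $s=z'-z$ and $t=\nabla h(z')-\nabla h(z)$. Bounding $h(z'-\xi)$ from below at $z$ and from above at $z'$ gives
$$D_h(z',z)\ge\langle t,\xi\rangle-\tfrac12\|\xi\|_H^2\qquad\forall\xi.\tag{12}$$
The same bound holds for $D_h(z,z')$, and the two left sides sum to $\langle t,s\rangle$. Adding them and optimizing the scale of $\xi$ yields
$$tt^*\preceq\langle t,s\rangle H,\qquad\text{hence}\qquad\|t\|^2\le\|H\|\langle t,s\rangle,\quad0\le\langle t,s\rangle\le\|s\|_H^2.\tag{13}$$

**A hidden chain.** Let $u_1,v_1,\dots,u_T,v_T\in X$ be orthonormal. The vectors
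$$n_1=u_1+v_1,\qquad n_i=u_i+v_i-u_{i-1}+v_{i-1}\quad(2\le i\le T)$$
are mutually orthogonal. For $a>0$, let $C_a$ consist of the points $x=\sum_i(\xi_iu_i+\chi_iv_i)$ with $\langle n_1,x\rangle=a$ and $\langle n_i,x\rangle=0$ for $i\ge2$. Equivalently,
$$\xi_i+\chi_i=a-2\sum_{l<i}\chi_l\qquad(1\le i\le T).\tag{14}$$
To project onto $C_a$, one projects onto the span of all $u_i,v_i$ and then corrects along each $n_i$ separately. This gives the following property.

(★) *If $x$ is orthogonal to $u_i,v_i$ for all $i\ge j$, its projection onto $C_a$ depends only on $x$, $a$ and the vectors with index at most $j$.*

## B Collection of Proofs

### B.1 Proof of Lemma 5.1

Normalize to $\zeta=0$, $\rho=1$. Let $c+G\mathbb B\subseteq P$ define the centre and have value $F$. Let $c'+G'\mathbb B\subseteq P'$ be any ellipsoid, with value $F'$. By a singular value decomposition of $G^{-1}G'$, we may multiply $G$ and $G'$ on the right by orthogonal matrices so that $G'=GD$, with $D$ positive diagonal. Put $d=(c'-c)/2$, $\bar c=c+d$ and $\bar F=(F+F')/2$. We claim that
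$$\Theta(P)\le\bar F-\tfrac12\log\tfrac{17}{16}.\tag{15}$$

*Case 1: some $D_{ii}\le\frac12$.* The ellipsoid $\bar c+\frac12(G+G')\mathbb B$ lies in $P$. By convexity of the squared norms, its value is at most
$$\bar F-\sum_i\log\frac{1+D_{ii}}{2\sqrt{D_{ii}}}\le\bar F-\tfrac12\log\tfrac98 .$$

*Case 2: $D\succeq\frac12I$.* Put $\Sigma_0=GDG^*$ and $\Sigma=\Sigma_0+\frac12dd^*$. For a direction $v$, write $u=\|G^*v\|$, $u'=\|G'^*v\|$, $b=\langle v,d\rangle$ and $x=(u'-u)/2$. Relative to $\bar c$, the convex hull of the two ellipsoids has support function
$$\max\{u-b,\,u'+b\}=\tfrac12(u+u')+|b+x|.$$
Its square is at least
$$uu'+x^2+(b+x)^2\ \ge\ uu'+\tfrac12b^2\ \ge\ \langle\Sigma v,v\rangle,$$
because $\langle\Sigma_0v,v\rangle=\langle G^*v,G'^*v\rangle\le uu'$. Hence $\bar c+\Sigma^{1/2}\mathbb B\subseteq P$. Moreover,
$$\|\bar c\|^2=\tfrac{\|c\|^2+\|c'\|^2}2-\|d\|^2,\qquad\operatorname{tr}\Sigma\le\tfrac{\|G\|_F^2+\|G'\|_F^2}2+\tfrac12\|d\|^2,$$
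$$\det\Sigma=|\det G\det G'|\,\big(1+\tfrac12\langle\Sigma_0^{-1}d,d\rangle\big).$$
The point $c$ is not interior to $c'+G'\mathbb B$, so $\|G'^{-1}d\|\ge\frac12$. Therefore $\langle\Sigma_0^{-1}d,d\rangle=\|G'^{-1}d\|_D^2\ge\frac18$. Inserting these facts into (6) proves (15).

Finally, (15) and $F\le\Theta(P)+\frac1{100}$ give $F'\ge\Theta(P)+\log\frac{17}{16}-\frac1{100}\ge\Theta(P)+\frac1{20}$. ∎

### B.2 Proof of Lemma 5.2

Since $\ell_i(c_i)\le0<\ell_i(\zeta')$, no $\ell_i$ is constant. Each cut passes through an interior point, so every $P_i$ has non-empty interior. Lemma 5.1 gives $\Theta(P_m)\ge m/20$.

If $\langle E\delta,\delta\rangle\le\eta$, then by (11),
$$\ell_i(\zeta'-\delta)=\ell_i(\zeta')+\ell_i(c_i)-\ell_i(c_i+\delta)\ge\ell_i(c_i).$$
Thus $P_m$ contains $\zeta'+\rho G\mathbb B$, where $G$ has the eigenvectors of $E$ and the eigenvalues $\min\{1,\sqrt{\eta/(\rho^2\sigma_i(E))}\}$. The value of this ellipsoid is at most $\|\zeta'-\zeta\|^2/(2\rho^2)+\frac12\Phi_E(\eta/\rho^2)$. Comparing the two bounds proves the lemma. ∎

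### B.3 Proof of Lemma 4.1

Write $w^0=\nabla h(z^0)$ and $\hat w=\nabla h(\hat z)$. Assumption 1 and (13) give $\|H\|\le\Lambda/4$ and $\|\hat w-w^0\|\le\Lambda R/4$. For $z\in\operatorname{dom}\varphi$, define
$$\Gamma(z,w)=\varphi(\bar p)-\varphi(z)+\langle Sz,\bar p\rangle+h(\bar q)-h(z)+\langle w,\bar p-\bar q\rangle .$$

**Step 1: the cuts dominate $\Gamma$.** By convexity, $h_\theta(z)$ is non-decreasing in $\theta$, so $h_\theta\le h_1=h$. The subgradient inequalities and $S^*=-S$ turn (5) into
$$\ell_i(z,w)\ge\varphi(p_i)-\varphi(z)+\langle Sz,p_i\rangle+h_\theta(q_i)-h(z)+\langle w,p_i-q_i\rangle .$$
At an iteration with counter $j$, the earlier full iterations ensure $A\ge\tau(j-1)/2$. After step (v), $\sum_i\gamma_i\le\tau$. Hence $\theta':=\sum_i\gamma_i/A^+\le\theta$, and the updated average $\bar q^+$ satisfies
$$A^+h(\bar q^+)\le Ah(\bar q)+\sum_i\gamma_ih_{\theta'}(q_i)\le Ah(\bar q)+\sum_i\gamma_ih_\theta(q_i).$$
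By induction and convexity of $\varphi$, the sum of all terms $\gamma_i\ell_i(z,w)$ from the completed iterations of a run is at least $A\,\Gamma(z,w)$.

**Step 2: telescoping.** For every $\zeta'$, the update $\zeta^+=\zeta+\sum_i\gamma_i\nabla\ell_i$ satisfies
$$\sum_i\gamma_i\ell_i(\zeta')=\eta\sum_i\gamma_i-\psi(\gamma)+\tfrac12\|\zeta'-\zeta\|^2-\tfrac12\|\zeta'-\zeta^+\|^2 .$$
Here $\eta\sum_i\gamma_i\le R^2/(2J)$. A short iteration has $\psi(\gamma)\ge R^2/J$. A full one has $\psi(\gamma)\ge0$, since $\psi$ is concave and $\psi(0)=0$. After $n_f$ full and $n_s$ short iterations, it follows that
$$A\,\Gamma(z,w)\le R^2+(n_f-n_s)\frac{R^2}{2J}\qquad\text{if }\|z-z^0\|_Q\le R,\ \|w-w^0\|\le\Lambda R.\tag{16}$$

**Step 3: proof of (i).** The inclusion $-S\hat z-\hat w\in\partial\varphi(\hat z)$ gives
$$\Gamma(\hat z,w)\ge h(\bar q)-h(\hat z)-\langle\hat w,\bar p-\hat z\rangle+\langle w,\bar p-\bar q\rangle .\tag{17}$$
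In particular, $\Gamma(\hat z,\hat w)\ge D_h(\bar q,\hat z)\ge0$. Since $n_f\le J$, (16) implies $n_s\le3J$. A run therefore has at most $4J$ completed iterations and one aborted iteration. Each uses at most $2m+1$ trial steps, and $(4J+1)(2m+1)\le15Jm$.

**Step 4: proof of (ii).** When the run returns, $n_f=J$ and $A\ge3R^2/(2\varepsilon)$. So $\Gamma\le\varepsilon$ on the set in (16). For $\bar w=\nabla h(\bar p)$, convexity gives $\Gamma(z,\bar w)\ge\mathcal G_z(\bar p)$. It therefore suffices to show that $\|\bar w-\hat w\|\le\frac34\Lambda R$.

By (17), and (12) with $\xi=4(\bar w-\hat w)/\Lambda$,
$$\Gamma(\hat z,\bar w)\ge D_h(\bar p,\hat z)\ge2\|\bar w-\hat w\|^2/\Lambda .$$
Suppose $\|\bar w-\hat w\|>\frac34\Lambda R$. Let $w\in[\hat w,\bar w]$ have distance $\frac34\Lambda R$ from $\hat w$, so that $\|w-w^0\|\le\Lambda R$. As $\Gamma(\hat z,\cdot)$ is affine and non-negative at $\hat w$, we get $\Gamma(\hat z,w)>\frac98\Lambda R^2>\varepsilon$, a contradiction.

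For (iii), fix one iteration. The conditions on $J$, together with $j\le J$, give $\lambda\ge\alpha$ and $\lambda/\theta\ge11\beta$.

**Step 5: few trial steps are rejected.** By (13) applied to $h_\theta$, a rejection forces $\langle t,s\rangle>0$ and $\lambda<\Lambda$. Also by (13), $v=t/\sqrt{\langle t,s\rangle}$ has the form $(\theta H)^{1/2}u$ with $\|u\|\le1$. The failure of (4) says that $\operatorname{dist}(v,V)^2>\lambda/4$.

After $k\ge1$ rejections, the Gram determinant of these vectors thus exceeds $(\lambda/4)^k$. It is also at most $\prod_{i\le k}\theta\sigma_i(H)$. Taking logarithms and using $\log(11/4)>1$, we find
$$\dim V=k<\sum_{i\le k}\log\frac{11\theta\sigma_i(H)}\lambda\le\Phi_H(\beta).\tag{18}$$
In this case $\Lambda>\alpha$, so (8) gives $k\le m$. Hence step (iii) is completed.

**Step 6: accepted cuts satisfy (11).** Consider an accepted step at $(z,w)$. Put $d=z-p$ and $\omega^2=\lambda\|d\|^2+\|e\|^2/\Lambda$. Since $s=-(I-\Pi)d-e/\Lambda$, (4) and (13) give
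$$\langle t,s\rangle\le\tfrac12\sqrt{\langle t,s\rangle}\,\Big(\sqrt\lambda\,\|d\|+\frac{\|e\|}{\sqrt\Lambda}\Big).$$
Consequently,
$$\langle t,s\rangle\le\tfrac12\omega^2,\qquad\|(I-\Pi)t\|^2\le\tfrac18\lambda\omega^2,\qquad\|t\|^2\le\tfrac18\Lambda\omega^2 .$$
With $u=(I-\Pi)(\nabla h_\theta(z)-w)$, we have $a+w=\lambda d-Sd-u$ and $\nabla h_\theta(q)-w=t+e+u$. Substituting into (5) yields
$$\ell(z+\delta_z,w+\delta_w)=-\omega^2+\langle t,s\rangle-\langle\lambda d-Sd+e+t,\delta_z\rangle+\langle e/\Lambda-\Pi d,\delta_w\rangle .$$
Set
$$b_1^2=\lambda\|\delta_z\|^2+\lambda^{-1}\|S\delta_z\|^2+\Lambda\|\Pi\delta_z\|^2,\qquad b_2^2=\lambda^{-1}\|\Pi\delta_w\|^2 .$$
The Cauchy–Schwarz inequality gives
$$|\langle\lambda d-Sd+e,\delta_z\rangle|\le\omega b_1,\quad|\langle t,\delta_z\rangle|\le\tfrac12\omega b_1,\quad|\langle e/\Lambda-\Pi d,\delta_w\rangle|\le\sqrt2\,\omega b_2 .$$
The last bound uses that either $\lambda<\Lambda$ or $V=\{0\}$. Therefore
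$$\ell(z+\delta_z,w+\delta_w)\le-\tfrac12\omega^2+\omega\big(\tfrac32b_1+\sqrt2\,b_2\big)\le3(b_1^2+b_2^2).$$
The right side grows with $V$. Evaluated with the final $V$ of the iteration, it defines one quadratic form $E$ satisfying (11) for all $m$ cuts.

**Step 7: the line search succeeds.** The parameters give $\eta/\rho^2=6\lambda$. Define $B=\max\{I,S^*S/\lambda^2\}$ spectrally, so that $\log\det B=4\Phi_K(\lambda)$.

The $z$-block of the form $E/(6\lambda)$ is dominated by $B+(\Lambda/\lambda)\Pi$, which also dominates $Q$. Its contribution to $\Phi_E(6\lambda)$ is therefore at most
$$\log\det\big(B+\tfrac\Lambda\lambda\Pi\big)-\log\det Q\le4\Phi_K(\lambda)+\dim V\,\log\big(1+\tfrac\Lambda\lambda\big)-\log\det Q.$$
The $w$-block has $\dim V$ non-zero eigenvalues, each equal to $\Lambda^2/(2\lambda^2)$. By (8) and (18), $\Phi_E(6\lambda)\le m/20$.

Lemma 5.2 now shows that every point of $\{\min_i\ell_i\ge\eta\}$ has squared distance at least $\rho^2m/20=2R^2/J$ from $\zeta$. By quadratic programming duality, $\max_{\gamma\ge0}\psi(\gamma)$ is half the squared distance from $\zeta$ to this polyhedron. If the polyhedron is empty, $\psi$ is unbounded above. In both cases (7) has a solution. No restart occurs, so the run returns by (i). ∎

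### B.4 Proofs of Corollaries 4.3 and 4.4

For Corollary 4.3, let $\mu$ be the repeated eigenvalue and choose
$$Q=\min\{I,M/\mu\},\quad R^2=D^2/\mu,\quad\varepsilon=D^2/N,\quad\Lambda=4\|M\|,\quad\alpha=\beta=\mu .$$
Then $\mu Q\preceq M$ and $4H\preceq4M\preceq\Lambda Q$, so Assumption 1 holds.

By (9), $S=M^{1/2}CM^{1/2}$ with $\|C\|\le1$. Taking norms of exterior powers gives $\prod_{i\le k}\sigma_i(S)\le\prod_{i\le k}\sigma_i(M)$ for all $k$. Hence $2\Phi_K(\mu)=\Phi_S(\mu)\le\Phi_M(\mu)\le r\log\kappa$. Both $\Phi_H(\mu)$ and $\log\det Q^{-1}$ are also at most $r\log\kappa$. Thus (8) holds with $m=O(1+r\log^2(2\kappa))$, and Theorem 4.2 gives $O(m+N+\sqrt{mN})=O(m+N)$ rounds.

For Corollary 4.4, take $H=0$ and $\Lambda=\varepsilon/R^2$. By Lemma 4.1, with $\beta$ arbitrarily small, a run with $J=1$ costs $O(m)$ rounds and returns once $m\ge\max\{80\Phi_K(\alpha),1440\alpha R^2/\varepsilon\}$. Doubling $m$ gives (10). The Schatten bound follows from $\Phi_K(\alpha)\le(\|K\|_{S_p}/\alpha)^p$ by balancing the two terms. ∎

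### B.5 Proof of Theorem 4.5

Let $T=k+1$ and $\sigma=\sigma_{5T}(K)$, which we may assume positive. We may also assume that exactly $k$ calls are made. Treat the primal output $\bar x$ as query number $T$.

After query $j$, choose unit vectors $u_j$ and then $v_j$ in the span of the first $5T$ right singular vectors of $K$. Each new vector must be orthogonal to all earlier chosen vectors and all primal queries so far. Its image under $K$ must be orthogonal to all earlier images and all dual queries so far. These are at most $2(2T-1)+T<5T$ linear conditions, so the choice is possible.

Let $a=R/\sqrt{2T}$. Take $g$ to be the indicator function of $C_a$, and $f^*$ that of $Y_0=\operatorname{span}\{Kv_i\}$. Their proximal mappings are projections for every step size. The answer to query $j$ depends only on vectors already chosen: by (★) for $g$, and by orthogonality for $f^*$. Hence the construction is consistent.

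Put $\hat x=a\sum_iu_i$. Then $\hat x\in C_a$ and $K\hat x\perp Y_0$, so $(\hat x,0)$ is a saddle point of norm $R/\sqrt2$.

If $\bar z\notin C_a\times Y_0$, its gap is infinite. Otherwise $\bar x$ has coordinates $\xi_T=\chi_T=0$, and (14) gives $\|\chi\|\ge a/(2\sqrt T)$. The projection of $K\bar x$ onto $Y_0$ is $\sum_i\chi_iKv_i$, which has norm at least $\sigma\|\chi\|$. Choose $y$ in that direction with $\|y\|=R/\sqrt2$. Then
$$\mathcal G_{(\hat x,y)}(\bar z)=\langle K\bar x,y\rangle\ge\frac{\sigma R^2}{4T}.$$
If the right side is at most $\varepsilon$, then $r=5T-1$ satisfies $r+\sigma_{r+1}(K)R^2/\varepsilon\le9T$. ∎

### B.6 Proof of Theorem 6.1

**Upper bound.** Take an interval $[\mu_-,\mu_+]$ attaining $c(M)$, with $r$ eigenvalues outside it. We may assume its endpoints are eigenvalues. Put $\lambda=\sqrt{\mu_-\mu_+}$ and $\nu=\sqrt{\mu_+/\mu_-}$. At a point $c$, one call gives
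$$d=c-\operatorname{prox}_{g/\lambda}\big(c-\lambda^{-1}M(c-b)\big),\qquad\ell(x)=\langle(\lambda I+M)d,\,c-x\rangle-\lambda\|d\|^2 .$$
We have $\lambda d-M(c-b)\in\partial g(c-d)$ and $-M(x^*-b)\in\partial g(x^*)$. Monotonicity of $\partial g$, and maximization over $d$, give respectively
$$\ell(x^*)\ge\|c-x^*\|_M^2,\qquad\ell(c+\xi)\le\frac{\|(\lambda I+M)\xi\|^2}{4\lambda}.\tag{19}$$
Thus (11) holds on $W=(X,\|\cdot\|_M)$ for an operator $E$ with eigenvalues
$$\frac{(\lambda+\sigma_i(M))^2}{4\lambda\sigma_i(M)}\le\nu\max\Big\{\frac{\sigma_i(M)}{\mu_+},\frac{\mu_-}{\sigma_i(M)}\Big\}.$$
Hence $\Phi_E(\nu)\le r\log\kappa$.

Suppose $\|\zeta-x^*\|_M\le D$. Generate centres and cuts as in Lemma 5.2, with $\eta=D^2/4$, $\rho^2=\eta/\nu$ and $m=\lfloor40\nu+10r\log\kappa\rfloor+1$. The lemma shows that $\min_i\ell_i<\eta$ throughout the $M$-ball of radius $D$ around $\zeta$.

By the minimax theorem, some convex combination $\sum_i\gamma_i\ell_i$ is at most $\eta$ on this ball. Finding it needs no further calls. By (19) and convexity, $\|\sum_i\gamma_ic_i-x^*\|_M\le D/2$. Start from $\zeta=x^0$ and $D=\sqrt{\|M\|}\,R$. Then $\lceil\log_2(\sqrt\kappa/\delta)\rceil$ such halvings prove the upper bound.

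**Lower bound.** Let $n=\dim X$, and consider a method making $k$ calls, where $14(k+1)\le c(M)$. Put $T=2(k+1)$ and $l=3(k+1)$. Since $c(M)\le n$, we have $2l\le n$. Set $\mu_+=\sigma_l(M)$ and $\mu_-=\sigma_{n-l+1}(M)$. The definition of $c(M)$ gives
$$\sqrt{\mu_+/\mu_-}\ge c(M)-2l\ge4T.$$

Let $X_-$ and $X_+$ be spanned by eigenvectors for the $l$ smallest and the $l$ largest eigenvalues. Give the method $b=x^0=0$ and $R=2\sqrt T$, and treat its output $\bar x$ as query $k+1$.

After query $j\le k$, choose unit vectors $u_j\in X_-$ and $v_j\in X_+$ orthogonal to all queries and chosen vectors so far. After the output, choose the remaining vectors in the same way. Each choice involves at most $T+k<l$ linear conditions. Let $g$ be the indicator function of $C_1$. By (★), all answers are consistent with $g$.

Write $x^*=\sum_i(\xi_iu_i+\chi_iv_i)$. Since $\sum_iu_i\in C_1$,
$$\mu_+\|\chi\|^2\le\|x^*\|_M^2\le\mu_-T,\qquad\text{so}\qquad\|\chi\|\le\frac1{4\sqrt T}.$$
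By (14), $|\xi_i-1|\le2\sqrt T\|\chi\|\le\frac12$ for every $i$. In particular, $\|x^*\|\le R$. But $\bar x$ is orthogonal to $u_{k+1},\dots,u_T$, so
$$\|\bar x-x^*\|^2\ge\frac T8=\frac{R^2}{32}>\frac{R^2}{36}.$$
Hence $N(M,\delta)>k$. ∎
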